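# A complete identification theorem for stratified Chain Event Graphs with a hidden state

Claude

*Autonomous unpublished manuscript*

*Keywords:* Back Door theorem; Bridge function; Causal identifiability; Chain Event Graph; Front Door theorem; Zigzag theorem

## Abstract

We give a necessary and sufficient condition for the effect of a manipulation of a stratified Chain Event Graph (CEG) to be identifiable from a collection of observable events. The setting is nonparametric. Each unit carries a state with an unrestricted finite number of values, which evolves through strictly positive kernels. The state is measured in full at some positions and is hidden at the others. Stages which ignore the state have known probabilities. Events between measurements may be recorded with any degree of coarseness, and any satisfiable set of linear identities between path kernels may be assumed.

The condition is a form of Isbell's zigzag condition. When it holds, the effect can be read from one linear system with observable coefficients, without rank assumptions. The effect is then Lipschitz in the observable kernels, with a constant independent of the number of states. Deciding the condition is PSPACE-complete. If stratification is dropped, identifiability is undecidable.

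## 1. Introduction

This paper asks exactly what a partial record of an asymmetric process reveals about the effects of manipulating it. The Chain Event Graph (CEG) of Smith and Anderson [16] represents such a process by its possible histories. These may involve different variables, end at different times, and be recorded in different detail.

Think of patients passing through a course of treatment. One clinic examines them after their first drug, another before it, and a third at both times. Some decisions depend on the patient's condition, and some of those decisions are never written down. The data describe a collection of events, with no fixed set of observed variables. We would like to know the effect of a course which no clinic has used.

Thwaites [18], building on [19], proved CEG versions of Pearl's Back Door and Front Door theorems [11]. He asked for conditions, expressed through observable events, which are necessary as well as sufficient.

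For Bayesian Networks (BNs) the corresponding problem is solved [4,14], but the results for asymmetric models are partial. Further sufficient conditions on CEGs appear in [22]. For BNs with context-specific independences, sound methods are given in [2,20], and a complete method is known when the contexts are values of observed root variables [10]. Partial recording adds a separate difficulty. Kivva, Novik and Kiyavash [8] have shown that the do-calculus is incomplete when only some margins are available. Their example is identified by solving a linear equation which may have many solutions, as in the bridge function argument of [7].

A vertex of a causal BN can stand for a variable with any number of values. We give the positions of a CEG the same freedom, by letting each unit carry a state of unrestricted size. Where the state is hidden, it confounds the events on the graph. Where it is measured, it acts as a blocking set. In this setting we answer Thwaites's question for all *stratified* CEGs, those in which each state-dependent stage occurs at a single depth. We assume positive kernels, and known probabilities at stages which ignore the state.

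Our main result, Theorem 1, shows that four properties of an effect coincide:

- it is identifiable;
- it satisfies a finite linear condition on the coloured paths of the graph;
- it is determined by one universal system of linear equations with observable coefficients;
- it is Lipschitz in the observable kernels, uniformly in the number of states.

So, although the data are polynomials of high degree in the unknown kernels, linear equations of the kind used in [7,8] account for every identifiable effect in this setting.

The linear condition comes from algebra. Isbell [5] characterised by *zigzags* the elements on which two homomorphisms must agree if they agree on a given subsemigroup. The tensor form of this idea for rings goes back to Silver [15], and the conjugation argument in our proof belongs to that theory. It produces matrices with no probabilistic meaning. Lemma 1 turns them into strictly positive causal models while preserving all assumptions and the agreement of the data. Writing event probabilities as products of matrices is familiar from observable operator models [6].

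Section 2 sets out the model. Section 3 gives the Zigzag theorem and two cases in which its condition simplifies. Section 4 determines the cost of checking the condition and shows that stratification cannot be removed. Section 5 discusses the scope of the results. Proofs are collected in Appendix A.

## 2. Definitions and notation

**Definition 1** (*Chain Event Graph*). A CEG $\mathcal C$ is a finite directed acyclic graph, possibly with parallel edges, in which every vertex lies on a path from a root $w_0$ to a sink $w_\infty$. The vertices other than $w_\infty$ are *positions*. They are partitioned into *stages*, and no path meets a stage twice. Each stage $u$ has a non-empty outcome set $\mathbb X(u)$, which labels bijectively the edges leaving each position of $u$. An *event* is a set of root-to-sink paths.

We do not require positions with identical futures to be merged, since they may be observed differently.

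Each stage is declared to be either *coupled* or *randomised*. The root stage is coupled. A randomised stage $u$ comes with a known probability vector $p_u$ on $\mathbb X(u)$, which may contain zeros. If these vectors are unknown but are determined by the data, our results apply at each of their values.

**Definition 2** (*Model*). A model $K$ consists of a finite *state set* $S$ and, for each coupled stage $u$ and each $a\in\mathbb X(u)$, a strictly positive matrix $K_{u,a}$, such that

$$\sum_{a}K_{u,a}\mathbf 1=\mathbf 1 .$$

The matrices are $S\times S$, except at the root, where they are $1\times S$.

A unit arriving at a coupled stage $u$ in state $i$ leaves by edge $a$ in state $j$ with probability $K_{u,a}(i,j)$. A randomised stage neither uses nor changes the state, and for it we write $K_{u,a}=p_u(a)I$. For a subpath $\mu$, let $K_\mu$ be the product of the matrices on its edges, followed by $\mathbf 1$ if $\mu$ ends at $w_\infty$.

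For fixed $S$ this is a probability assignment on an ordinary CEG, whose non-root positions are the pairs $(w,i)$. We call that graph the *expansion* of $\mathcal C$ by $S$.

### 2.1. Manipulated CEGs

**Definition 3** (*Manipulation*). A manipulation assigns to each position $w$, in stage $u$ say, a stochastic matrix $q_w(a'\mid a)$ on $\mathbb X(u)$. The stage produces an outcome $a$ and a new state as before. The unit is then sent along edge $a'$ with probability $q_w(a'\mid a)$.

The matrix on this edge becomes $\hat K_{w,a'}=\sum_a q_w(a'\mid a)K_{u,a}$, and the *effect* on an event $\Lambda$ is

$$\hat\pi(\Lambda)=\sum_{\lambda\in\Lambda}\hat K_\lambda .$$

The consequences of taking an edge are carried by the stages to which it leads. A *singular* manipulation [18] forces one edge at each position of a set met exactly once by every path, and leaves other positions alone. Definition 3 also covers stochastic and sequential manipulations.

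### 2.2. Observable events

**Definition 4** (*Observation scheme*). An observation scheme specifies a set $O$ of *measured* positions, containing $w_0$, each of which is reached with positive probability in the idle system. A *segment* is a non-empty subpath from $O$ to $O\cup\{w_\infty\}$ with no interior vertex in $O$. For each pair of endpoints, the scheme partitions the segments between them into blocks $\Gamma$, the *observable events*.

The *record* of a unit lists the blocks through which it passes, and its state on arrival at each measured position other than $w_0$. If $O=\{w_0\}$, the blocks form an arbitrary partition of the root-to-sink paths.

Put $G_\Gamma=\sum_{\mu\in\Gamma}K_\mu$. The probability of a record is a product of entries of these *observable kernels*. Conversely, every state has positive probability at every measured non-root position, so each entry of $G_\Gamma$ is a conditional probability computed from the records. Knowing the distribution of the record is therefore the same as knowing all the $G_\Gamma$.

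**Definition 5** (*Identifiability*). Two models are *equivalent* if they give the same distribution of records. An effect is *identifiable* if it takes the same value in any two equivalent models.

### 2.3. Stratified CEGs

**Definition 6** (*Stratified CEG*). The CEG is *stratified* if

(a) all paths to a position $w$ contain the same number of coupled positions before $w$, called the *level* of $w$;

(b) all positions in a coupled stage have the same level.

This adapts the terminology of [3]. Paths need not have equal length, and stages at the same level need not have the same outcomes.

Let $n-1$ be the largest level of a coupled stage. We use the levels $0,\dots,n$ and a terminal level $\infty$. For each coupled stage $u$ at level $t$ and each outcome $a$, introduce a *letter* $k_{u,a}$ from $t$ to $t+1$. For $0\le t\le n$, introduce a letter $\omega_t$ from $t$ to $\infty$.

A *word* from $s$ to $t$ is a sequence of letters whose ends match. The empty word at any level is written $1$. An *expression* from $s$ to $t$ is a real linear combination of words from $s$ to $t$. Its value $x(K)$ in a model is found by substituting $K_{u,a}$ for $k_{u,a}$ and $\mathbf 1$ for $\omega_t$.

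Reading the edge labels along the segments of $\Gamma$ gives an *observable expression* $g_\Gamma$ with $g_\Gamma(K)=G_\Gamma$. In the same way, every effect is the value of an expression $f$ from $0$ to $\infty$. So is every difference of effects.

**Definition 7** (*Hypotheses*). A *hypothesis* is an expression from $s$ to $t$, with $s<t$, whose value is assumed to be zero. We fix a finite set $\mathcal H$ of hypotheses, containing the *normalisations*

$$\sum_a k_{u,a}\,\omega_{t+1}-\omega_t .$$

From now on, models of a stratified CEG are required to satisfy $\mathcal H$, and we assume that at least one model does so.

Hypotheses express causal knowledge beyond the colouring. For instance, $\sum_a k_{u,a}-\sum_a k_{v,a}$ says that two stages move the state in the same way. The hypothesis $(k_{u,a}-k_{v,a})\omega_{t+1}$ says that they give outcome $a$ the same probability in every state. A hypothesis $xz-x'z$ says that $z$ washes out the difference between $x$ and $x'$.

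Let $A(s,t)$ be the space of expressions from $s$ to $t$, modulo the span of the expressions $xry$ with $r\in\mathcal H$ and $x,y$ words. These spaces are finite-dimensional. Concatenation and evaluation in a model are well defined on them.

## 3. The Zigzag theorem

Suppose that $K$ and $K'$ are equivalent. Imagine running a unit under $K$ up to some measured level, and under $K'$ afterwards. The point of changeover can be moved across an observable event without altering any probability, because the models agree on that event. It can be moved backwards as well as forwards. If such moves take it from the root to the sink, the two models give the same effect.

### 3.1. Cuts and moves

Let $T$ consist of $\infty$ and the levels of the measured positions. The *cut space* is

$$\bigoplus_{t\in T}A(0,t)\otimes A(t,\infty).$$

We write $x|y$ for $x\otimes y$. Thus $1|f$ is $f$ cut at the root, and $f|1$ is $f$ cut at the sink.

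**Definition 8** (*Zigzag condition*). A *move* is an element $xg|y-x|gy$, where $g$ is an observable expression from $s$ to $t$, $x$ is a word from $0$ to $s$, and $y$ is a word from $t$ to $\infty$. We say that $f$ satisfies the *zigzag condition* if, for some real $c_j$ and some moves,

$$f|1-1|f=\sum_j c_j\,\bigl(x_jg_j|y_j-x_j|g_jy_j\bigr). \tag{3.1}$$

This condition makes no reference to $S$ or to the unknown kernels.

**Definition 9** (*Bridge equations*). Put $S_t=S$ for $1\le t\le n$, and let $S_0$ and $S_\infty$ be singletons. A *bridge* is a family of linear maps $h_t:A(t,\infty)\to\mathbb R^{S_t}$, for $t\in T$, such that

$$h_\infty(1)=1,\qquad h_s(g_\Gamma\, y)=G_\Gamma\,h_t(y) \tag{3.2}$$

for every block $\Gamma$ from level $s$ to level $t$ and every $y\in A(t,\infty)$.

This is a finite linear system whose coefficients are determined by the distribution of the record. It always has the solution $h_t(y)=y(K)$, and it may have many others. The same system serves for every manipulation and every event.

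### 3.2. A Zigzag theorem for stratified CEGs

Write $\|\cdot\|$ for the largest absolute row sum of a matrix.

**Theorem 1** (*Zigzag theorem*). *Fix a stratified CEG, an observation scheme and a satisfiable set of hypotheses, as in Section 2. For $f\in A(0,\infty)$ the following are equivalent.*

*(a) $f$ is identifiable.*

*(b) $f$ satisfies the zigzag condition (3.1).*

*(c) In every model $K$, every solution of (3.2) has $h_0(f)=f(K)$.*

*(d) There is a constant $\kappa$, independent of the state set, such that any two models with a common state set satisfy*

$$|f(K)-f(K')|\le\kappa\max_\Gamma\|G_\Gamma-G'_\Gamma\| .$$

*One may take $\kappa=\sum_j|c_j|$. If (b) fails and some model has $N_0$ states, then there are equivalent models with different values of $f$ on every state set $S$ with*

$$|S|\ \ge\ N_0+\max_{1\le t\le n}\bigl(\dim A(0,t)+\dim A(t,\infty)\bigr).$$

By the last statement, (3.1) is also necessary and sufficient for identifiability in each sufficiently large expansion of $\mathcal C$, taken as a single finite CEG. If the only hypotheses are the normalisations, then $N_0=1$.

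Part (d) means that no identifiable effect is ill-conditioned as the observable kernels approach singularity. Given $N$ independent records, choose a model whose observable kernels are, to within $1/N$, as close as possible to the empirical ones. For a fixed true model, its value of $f$ has error $O_P(N^{-1/2})$, however degenerate the system (3.2) may be.

The necessity of (3.1) rests on the fact that positivity gives no help with identification. A *signed model* $\rho$ consists of dimensions $d_t$, with $d_0=d_\infty=1$, and an arbitrary real $d_s\times d_t$ matrix for each letter from $s$ to $t$, such that all hypotheses evaluate to zero. The letters $\omega_t$ also receive arbitrary values.

**Lemma 1** (*Removal of signs*). *Let $\rho,\rho'$ be signed models with the same dimensions, which agree on all observable expressions and disagree on $f$. If some model has $N_0$ states, then every $S$ with $|S|\ge N_0+\max_{1\le t\le n}d_t$ carries two equivalent models which disagree on $f$.*

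In the examples we absorb the final $\omega$ into the letter for the response.

**Example 1** (*Back Door and Front Door*). Let the root choose a treatment, with letters $x_0,x_1$. Suppose that the next position is measured, and that treatment $i$ leads to a response stage with success letter $y_i$. All four of these expressions are observable. Forcing treatment 1 gives $f=(x_0+x_1)y_1$, and (3.1) holds with forward moves only. The value of $f$ is the Back Door expression

$$\sum_{j\in S}\pi(j)\,\pi(\text{success}\mid \text{treatment }1,\ j).$$

Suppose instead that the state is never measured. Treatment $i$ leads to a randomised stage which yields $b$ with probability $p(b\mid i)>0$, and the response stage depends only on $b$. If all edges are recorded, then $p(b\mid i)\,x_iy_b$ is observable, and

$$f=\sum_b p(b\mid 1)\sum_i x_iy_b .$$

Since $x_iy_b$ has value $\pi(i)\,\pi(\text{success}\mid i,b)$, this is the Front Door expression of [18, Example 5].

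**Example 2** (*An effect which needs backward moves*). At the root a doctor forms a preference for drug 1 or drug 2, with letters $\alpha_1,\alpha_2$. The preference is related to the patient's state and is never recorded. The drugs are coupled stages with one outcome each, and letters $b_1,b_2$. The patient is assigned at random to one of three clinics.

1. Clinic 1 gives the preferred drug without recording which it was, measures the state, and gives a standard follow-up.
2. Clinic 2 measures the state, randomises the drug, measures again, and gives the standard follow-up.
3. Clinic 3 measures the state, randomises the drug, and gives a new follow-up whose success letter is $c$.

Clinics, randomised drugs and responses are recorded. Up to known constants, the observable expressions include

$$g=\alpha_1b_1+\alpha_2b_2,\qquad b_1,\quad b_2,\qquad b_1c,\quad b_2c .$$

We force Clinic 1 to use the new follow-up, along an edge which has probability zero in the idle system. Its success rate becomes $f=gc$. Neither summand $\alpha_ib_ic$ is identifiable, since when the drugs have equal kernels the data depend on the $\alpha_i$ only through their sum. However,

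$$f|1-1|f=(g|c-1|gc)-\sum_i(\alpha_ib_i|c-\alpha_i|b_ic)+\sum_i(\alpha_ib_ic|1-\alpha_i|b_ic).$$

So $f$ is identifiable. It equals $g(K)h$, where $h$ is any solution of the two observable equations $b_i(K)h=(b_ic)(K)$. With a single drug this reduces to the linear argument of [7,8].

### 3.3. Checking the condition on the graph

When every edge is recorded, the zigzag condition can become a connectivity test. Suppose that

(i) the only hypotheses are the normalisations, and each block is a single segment;

(ii) all positions at the highest level $m$ are coupled, and have at least two outcomes, one of which is labelled *success*;

(iii) the manipulation leaves these positions alone, and $\Lambda$ is the event that one of them is left by its *success* edge.

For each word $z$ with non-zero coefficient in the expression for $\hat\pi(\Lambda)$, form an undirected graph on $\{0,\dots,m,\infty\}$. Join $s$ to $t$ if the part of $z$ between these levels is the word of some segment whose randomised edges all have positive probability. This segment may lie anywhere in $\mathcal C$.

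**Corollary 1.** *For a stratified CEG satisfying (i)–(iii), $\hat\pi(\Lambda)$ is identifiable if and only if $0$ is connected to $\infty$ in the graph of every such word. If this fails, identifiability fails on every state set with at least two elements.*

### 3.4. Fixed measurement times

The Back Door and Front Door expressions are sums of products of observable kernels. Our next result gives a setting in which expressions of this kind are complete.

**Corollary 2.** *For a stratified CEG, suppose that every hypothesis ends at $\infty$. Suppose also that no segment ending at a measured position has a member of $T$ strictly between the levels of its ends. Then $f$ is identifiable if and only if it equals, in $A(0,\infty)$, a linear combination of products of observable expressions.*

The second supposition holds if all units still in the process are measured at the same levels, as when observation is specified by variables. It fails in Example 2. There the only products involving the new follow-up have the form $(\alpha_1+\alpha_2)b_i$ followed by a response, and $f$ is not a sum of products. Allowing measurement times to depend on events therefore changes the kind of formula which is needed.

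## 4. Deciding identifiability

In this section the graph, the blocks, the hypotheses, the manipulation and the paths of $\Lambda$ are listed explicitly, with rational coefficients. Definitions 1–5 do not use stratification, so we can also ask about identifiability on an arbitrary CEG.

**Theorem 2.**

*(i) For stratified CEGs with satisfiable hypotheses, deciding identifiability is PSPACE-complete. Hardness holds for singular manipulations and no hypotheses beyond the normalisations. With a bounded number of levels, the problem is solvable in polynomial time.*

*(ii) For arbitrary CEGs, with the state set unrestricted, identifiability is undecidable. This holds for singular manipulations and at most four coupled positions on each path. Moreover, the identifiable instances are not recursively enumerable.*

Part (ii) rules out any sound and complete calculus with mechanically checkable derivations for arbitrary CEGs in this setting. The proof uses Post's encoding of machines by rewriting rules [12]. A related algebraic result is the undecidability of subalgebra membership in free associative algebras [21].

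## 5. Discussion

Theorem 1 gives a single procedure for stratified CEGs. The analyst checks (3.1), which needs no search for a Back Door or Front Door partition. If it holds, any solution of (3.2) gives the effect. If it fails, the proof constructs two strictly positive models which no quantity of data can separate. Since the check does not use the unknown kernels, observation schemes can be compared before measurements are made.

There are three limits to its scope.

- The unit has one state, and a measurement reveals all of it. Partial measurements can be represented as outcomes of coupled stages. Independence between several hidden causes is in general a nonlinear constraint, so Theorem 1 does not contain the BN results of [4,14].
- A known small bound on the number of states may identify further effects, although not under the conditions of Corollary 1.
- We require identification in every model. Effects identified only under rank conditions, as in [9], are not characterised here.

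Finding the extensions in these three directions which still admit a complete criterion is a natural next step.

## Appendix A

**Proof of Lemma 1.** We first show that

$$\rho(\omega_t)=\rho'(\omega_t)\quad\text{for all finite } t\in T. \tag{A.1}$$

Let $w$ be a measured position at level $s$. Apply the normalisations, and the identities $\sum_ap_u(a)=1$, along the segments leaving $w$. This gives, in $A(s,\infty)$,

$$\omega_s=\sum_\Gamma g_\Gamma\,\omega_{t(\Gamma)} .$$

The sum is over blocks starting at $w$, $t(\Gamma)$ is the level at which $\Gamma$ ends, and $\omega_\infty=1$. Backward induction over the measured positions now gives (A.1).

Let $R$ be a model on a set $S_R$ of $N_0$ states, and choose a surjection $S\to S_R$. Let $D$ be its $S\times S_R$ zero-one matrix. Let $E$ be the $S_R\times S$ stochastic matrix which is uniform on each fibre. Then $ED=I$.

The row vectors $z$ with $zD=0$ form a space of dimension $|S|-N_0$, complementary to the row space of $E$. For $1\le t\le n$ we can therefore choose matrices $Z_t$ of size $d_t\times|S|$ and $X_t$ of size $|S|\times d_t$ such that

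$$Z_tX_t=I,\qquad Z_tD=0,\qquad EX_t=0 .$$

Fix a probability row vector $\sigma$ on $S_R$ and a number $\varepsilon>0$. Put $\delta_t=\varepsilon^{\,n+1-t}$ and $v_t=\rho(\omega_t)$. For $1\le t\le n$ define

$$P_t=\begin{pmatrix}D-\delta_tX_tv_t\sigma&\ \delta_tX_t\end{pmatrix},\qquad Q_t=\begin{pmatrix}E\\ \delta_t^{-1}Z_t+v_t\sigma E\end{pmatrix},$$

and at the two ends put

$$P_0=\begin{pmatrix}1-\delta_0v_0&\ \delta_0\end{pmatrix},\qquad Q_\infty=\begin{pmatrix}1\\1\end{pmatrix}.$$

For an expression $x$, let $B(x)$ be the block diagonal matrix with blocks $x(R)$ and $\rho(x)$. Direct multiplication gives

$$Q_tP_t=I\quad(1\le t\le n),\qquad P_tB(\omega_t)Q_\infty=\mathbf 1\quad(0\le t\le n). \tag{A.2}$$

For a coupled stage $u$ at level $t$, set $K_{u,a}=P_tB(k_{u,a})Q_{t+1}$. By (A.2), every expression $x$ from $s$ to $t$, with $s<t$, satisfies

$$x(K)=P_sB(x)Q_t . \tag{A.3}$$

Hence $K$ satisfies every hypothesis, including the normalisations.

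Since $\delta_t/\delta_{t+1}=\varepsilon$, we have

$$K_{u,a}=DR_{u,a}E+O(\varepsilon),$$

with the factor $D$ omitted at the root. The leading term is strictly positive, so $K$ is a model for small $\varepsilon$.

Construct $K'$ from $\rho'$ in the same way, with the same choices and the same sufficiently small $\varepsilon$. By (A.1), the matrices $P_t$ and $Q_t$ for $t\in T$ are the same in both constructions. So (A.3) shows that $K$ and $K'$ have the same observable kernels. (A block whose ends have equal level has a known constant multiple of $I$ as its kernel.) Finally, (A.3) gives

$$f(K)-f(K')=\delta_0\bigl(\rho(f)-\rho'(f)\bigr)\ne0. \qquad\square$$

**Proof of Theorem 1.**

*(b) implies (c).* Given a model $K$ and a bridge $h$, consider the linear functional on the cut space which sends $x|y$, at level $t$, to $x(K)h_t(y)$. By (3.2) it vanishes on every move. Applying it to (3.1) gives $f(K)-h_0(f)=0$.

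*(c) implies (a).* If $K'$ is equivalent to $K$, then $h_t(y)=y(K')$ is a bridge for $K$. Hence $f(K')=f(K)$.

*(b) implies (d).* Apply the functional $x|y\mapsto x(K)\,y(K')$ to (3.1). This gives

$$f(K)-f(K')=\sum_jc_j\,x_j(K)\bigl(g_j(K)-g_j(K')\bigr)y_j(K').$$

Each $x_j(K)$ is a non-negative row vector with sum at most 1, and each $y_j(K')$ has entries in $[0,1]$. So (d) holds with $\kappa=\sum_j|c_j|$.

*Failure of (b).* It remains to construct the counterexamples in the last statement of the theorem, since these contradict both (a) and (d). If (b) fails, there is a linear functional $\ell$ on the cut space which vanishes on all moves and has $\ell(f|1)\ne\ell(1|f)$.

For each level $t$ put

$$U_t=A(0,t)\oplus A(t,\infty)^*.$$

An expression $e$ from $s$ to $t$ acts from $U_s$ to $U_t$ by

$$(x,\varphi)\cdot e=\bigl(xe,\ y\mapsto\varphi(ey)\bigr).$$

This action respects products, and every hypothesis acts as zero.

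For $t\in T$, define an invertible linear map on $U_t$ by

$$\Theta_t(x,\varphi)=\bigl(x,\ y\mapsto\varphi(y)+\ell(x|y)\bigr),$$

and let $\Theta_t$ be the identity for $t\notin T$. Conjugation gives a second action,

$$\xi*e=\Theta_t^{-1}\bigl((\Theta_s\xi)\cdot e\bigr),$$

which also respects products and sends hypotheses to zero.

If $g$ is an observable expression from $s$ to $t$, then $\ell(x|gy)=\ell(xg|y)$ for all $x$ and $y$. This says that $(\Theta_s\xi)\cdot g=\Theta_t(\xi\cdot g)$ for all $\xi$. So the two actions agree on $g$.

No letter enters level $0$ or leaves level $\infty$. We may therefore restrict $U_0$ to the line spanned by $(1,0)$, and project $U_\infty=A(0,\infty)\oplus\mathbb R$ onto its second component. The two actions then become signed models $\rho,\rho'$ which agree on all observable expressions. They satisfy

$$\rho(f)=0,\qquad \rho'(f)=\ell(1|f)-\ell(f|1)\ne0 .$$

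Lemma 1, with $d_t=\dim U_t$ for $1\le t\le n$, completes the proof. $\square$

**Proof of Corollary 1.** If $s$ and $t$ are joined in the graph of $z$, then the difference between $z$ cut at $t$ and $z$ cut at $s$ is a multiple of a move. Summing along a walk from $0$ to $\infty$ shows that $z$ satisfies (3.1). If this is true of every word of $f$, then $f$ is identifiable.

Conversely, suppose that $0$ and $\infty$ are disconnected in the graph of a word $z=e_0\cdots e_m\omega_{m+1}$ of $f$. Let $e'_m$ be another letter from the same stage as $e_m$. Define a signed model with all $d_t=1$ by

$$\rho(e_0)=\dots=\rho(e_m)=\rho(\omega_{m+1})=1,\qquad\rho(e'_m)=-1,$$

and by giving all other letters the value zero. The normalisations hold.

Put $\gamma_t=1$ if $t$ is connected to $0$, and $\gamma_t=2$ at all other levels. For a letter $e$ from $s$ to $t$, set $\rho'(e)=\gamma_s^{-1}\rho(e)\gamma_t$. This is also a signed model.

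Let $g$ be an observable expression from $s$ to $t$, with $s<t$ and $\rho(g)\ne0$. Its word is a part of $z$, possibly with $e'_m$ in place of $e_m$. In the latter case, changing the last edge of the segment gives a segment whose word is the corresponding part of $z$. In either case $s$ and $t$ are joined, so $\gamma_s=\gamma_t$. Thus $\rho$ and $\rho'$ agree on all observable expressions.

By (iii), no word of $f$ contains $e'_m$. So $\rho(f)$ is the non-zero coefficient of $z$ in $f$, while $\rho'(f)=2\rho(f)$. Now apply Lemma 1 with $N_0=1$. $\square$

**Proof of Corollary 2.** A linear combination of products of observable expressions is clearly identifiable. For the converse, suppose that (3.1) holds.

Let $0=t_0<\dots<t_r$ be the finite members of $T$. Let $F_i\subseteq A(t_i,\infty)$ be the span of the products of observable expressions from $t_i$ to $\infty$. For $i<r$, let $M_i$ be the span of the observable expressions from $t_i$ to $t_{i+1}$.

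Every non-zero move goes from some $t_i$ either to $t_{i+1}$ or to $\infty$. Collect the moves of these two kinds in (3.1), with their coefficients, into tensors

$$\beta_i\in A(0,t_i)\otimes M_i\otimes A(t_{i+1},\infty),\qquad \tau_i\in A(0,t_i)\otimes F_i,$$

and put $\beta_r=0$. Let $\beta_i^+$ be the result of multiplying the first two factors of $\beta_i$, and $\beta_i^-$ the result of multiplying the last two. The components of (3.1) at finite levels read

$$1|f=\beta_0^-+\tau_0,\qquad \beta_{i-1}^+=\beta_i^-+\tau_i\quad(1\le i\le r).$$

We show by downward induction that $\beta_i^-\in A(0,t_i)\otimes F_i$. This is trivial for $i=r$. If it holds for some $i\ge1$, then $\beta_{i-1}^+\in A(0,t_i)\otimes F_i$.

No hypothesis ends at a finite level, so concatenation $A(0,t_{i-1})\otimes M_{i-1}\to A(0,t_i)$ is injective. It follows that $\beta_{i-1}\in A(0,t_{i-1})\otimes M_{i-1}\otimes F_i$. Hence $\beta_{i-1}^-\in A(0,t_{i-1})\otimes F_{i-1}$, which completes the induction. The equation at level $0$ now gives $f\in F_0$. $\square$

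**Proof of Theorem 2.**

*Upper bounds.* Work in the space whose basis consists of the pairs of words $x|y$ cut at a level of $T$. Condition (3.1) says that $f|1-1|f$ lies in the span of the moves together with the vectors $xry|z$ and $x|yrz$, for $r\in\mathcal H$.

This is a system of linear equations over the rationals. It has polynomial size when the number of levels is bounded. In general its rows and columns are indexed by strings of polynomial length, and each entry is computable in polynomial space. Solvability of a rational linear system of size $N$ is in $\mathrm{NC}^2$ [1], and so is decidable in space $O(\log^2N)$. Recomputing entries when they are needed gives a PSPACE algorithm.

*Rewriting rules.* Take a deterministic Turing machine which never moves off the left end of its one-way tape. Let its blank symbol be $\diamond$, its initial state be $q_0$, and its halting states be $q_{\rm acc}$ and $q_{\rm rej}$.

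The *tape letters* are its tape symbols and an end marker $\#$. The *head letters* are $q$ and $\bar q$, for each machine state $q$. Use the following rules.

- $qa\to bq'$, if in state $q$ reading $a$ the machine writes $b$, enters $q'$ and moves right.
- $qa\to\bar q'b$, if it does the same but moves left.
- $c\bar q\to qc$, for each tape symbol $c$ and state $q$.
- $q\#\to q\diamond\#$, for each non-halting state $q$.

A *configuration* is any word with exactly one head letter. At most one rule applies to a configuration, and no rule shortens it. No side of a rule repeats a letter. Rewriting $z_0=q_0\#$ simulates the machine on empty input.

*The CEG.* Each letter is a coupled stage with one outcome. The root also has one outcome, with row vector $\alpha$, and there is a coupled response stage $v$ with outcomes *success* and *failure*. After the root, a randomised stage chooses uniformly among the following arms, each of which begins at a measured position.

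1. For each tape letter, and for $q_{\rm acc}$, an arm passes through that stage and reaches a second measured position.
2. For each rule $x\to x'$, an arm tosses a fair coin and follows either $x$ or $x'$. The branches rejoin at a measured position, and form one block.
3. One arm passes through $v$, with the outcome recorded.
4. The target arm follows $z_0$ and then $v$, with the outcome unrecorded.

Arms of the first two kinds end with a single randomised edge to the sink. No path meets a stage twice or contains more than four coupled positions. The data amount to

$$\alpha,\qquad K_c\ \text{ for tape letters }c,\qquad K_{q_{\rm acc}},\qquad x(K)+x'(K)\ \text{ for rules }x\to x',\qquad K_{v,\rm success}\mathbf 1 .$$

The singular manipulation which forces the target arm gives success probability $\alpha\,z_0(K)\,K_{v,\rm success}\mathbf 1$.

*If the machine accepts, the effect is identifiable.* Let $K,K'$ be equivalent, and put $\Delta(z)=z(K)-z(K')$. The models agree on words of tape letters. So for such words $y,y'$ and any rule $x\to x'$,

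$$\Delta(yxy')+\Delta(yx'y')=y(K)\bigl(\Delta(x)+\Delta(x')\bigr)y'(K)=0 .$$

Also $\Delta$ vanishes on configurations with head letter $q_{\rm acc}$. Following the computation gives $\Delta(z_0)=0$, so the effects agree.

*If the machine rejects, the effect is not identifiable.* Let $z_*$ be the final configuration, and $L$ its length. Put $\chi(z)=(-1)^j$ if $z$ rewrites to $z_*$ in $j$ steps, and $\chi(z)=0$ if it never does. By determinism,

$$\chi(yxy')+\chi(yx'y')=0$$

for every rule $x\to x'$ and all tape words $y,y'$. The function $\chi$ vanishes on configurations which are longer than $L$ or have head letter $q_{\rm acc}$. It does not vanish on $z_0$.

Let $V$ have basis vectors $e_y$ and $e^y$, indexed by the tape words of length at most $L$. A tape letter $c$ acts on row vectors as follows. It sends $e_y$ to $e_{yc}$, or to zero if $y$ has length $L$. It sends $e^{cy}$ to $e^y$, and sends the remaining upper-indexed vectors to zero.

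Use this action for both $\rho(c)$ and $\rho'(c)$. For a head letter $q$, put $\rho(q)=0$ and

$$e_y\,\rho'(q)=\sum_{y'}\chi(yqy')\,e^{y'},\qquad e^y\rho'(q)=0 .$$

Since $\chi$ vanishes beyond length $L$, the same two formulae hold with any configuration in place of $q$. Hence $\rho'(x)+\rho'(x')=0$ for every rule, and $\rho'(q_{\rm acc})=0$. On the other hand, the $(e_\varnothing,e^\varnothing)$ entry of $\rho'(z_0)$ is non-zero, while $\rho(z_0)=0$.

List the $e_y$ by increasing length, followed by the $e^y$ by decreasing length. In this order all the matrices are strictly triangular. Conjugating them by one diagonal matrix makes their entries as small as we please, and preserves the conclusions just reached.

Take $|S|=\dim V+1$, and let $\nu$ be the uniform row vector on $S$. Choose $Z$ and $X$ with $ZX=I$, $Z\mathbf 1=0$ and $\nu X=0$. Let $\phi$ be the column vector which extracts the coefficient of $e^\varnothing$. For small $\eta>0$ and each letter $e$, put

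$$K_e=\mathbf 1\nu+X\rho(e)Z,\qquad \alpha=\nu+\eta\,e_\varnothing Z,$$

$$K_{v,\rm success}=\bigl(\tfrac12\mathbf 1+\eta X\phi\bigr)\nu,\qquad K_{v,\rm failure}=\bigl(\tfrac12\mathbf 1-\eta X\phi\bigr)\nu .$$

Define $K'$ in the same way from $\rho'$. Both are strictly positive models. Every non-empty word $z$ has $z(K)=\mathbf 1\nu+X\rho(z)Z$, and likewise for $K'$, so the models are equivalent. Their effects are $\tfrac12$ and $\tfrac12+\eta^2e_\varnothing\rho'(z_0)\phi$, which differ.

*Conclusion of (ii).* No recursive set separates the machines which accept the empty input from those which reject it [13]. So identifiability is undecidable. For state sets of given sizes, the existence of a counterexample is decidable by Tarski's theorem [17]. The non-identifiable instances are therefore recursively enumerable, and so the identifiable ones are not.

*Hardness in (i).* Take a machine which decides a PSPACE-complete language in polynomial space. Let $z_0=q_0a_1\cdots a_m$, where the input is padded with enough blanks that the head stays on these cells. Omit $\#$ and its rules, so that both sides of every rule have length two.

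Replace each letter $e$ by stages $(e,i)$, one for each place $1\le i\le m+1$. Repeat the arms of the first two kinds at every place where they fit. The target arm uses the letters of $z_0$ at their own places, and $v$ is placed at level $m+2$. An arm whose first measured position is to have level $i$ is preceded by unmeasured padding stages at levels $1,\dots,i-1$, each coupled and with one outcome.

This CEG is stratified and has polynomial size. If the machine accepts, the earlier argument applies with each letter tagged by its place. If it rejects, use the two models constructed above, giving $(e,i)$ the kernel of $e$ and every padding stage the kernel $\mathbf 1\nu$. They are again equivalent and have different effects. So the effect is identifiable exactly when the machine accepts. $\square$
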